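\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\Qk}{\mathrm{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\pprior}{p_{\mathrm{prior}}}
\newcommand{\KL}[2]{\operatorname{KL}\bigl(#1\,\big|\,#2\bigr)}
\newcommand{\norm}[1]{\lVert #1\rVert}
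\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\title{A One-Step Log-Sobolev Bound with Applications to the\\
Convergence of Score-Based Generative Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based generative model undoes a Gaussian noising process by a sequence
of Gaussian steps. \citet{debortoli} bound the total variation distance between
its output and the data distribution. Their proof and its later simplifications
follow the noising process between grid times, through Girsanov's theorem or
through a formula for the time derivative of an entropy. We give a short proof
that uses the grid times only. The Gaussian logarithmic Sobolev inequality,
applied to one step of the sampler, bounds the error of that step by an
increment of the score, and the squared increments telescope. The argument
treats Brownian and Ornstein--Uhlenbeck noise together, allows any step sizes,
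and asks only that the data have finite second moment and Fisher information. It
replaces the exponential growth in the horizon $T$ by a square root. For a
forward drift $-\alpha x$ we obtain the mixing term $\exp[-2\alpha T]$, whose
exponent is optimal. This implies the term $\exp[-\alpha T]$ derived in the
original proof, and also the term $\exp[-\alpha^{1/2}T]$ printed in the original
statement when $\alpha\ge1/4$. For $0<\alpha<1/4$ we show that the printed
exponent is false.
\end{abstract}

\section{Introduction}

\emph{Score-Based Generative Modeling} (SGM) produces samples by approximately
reversing a diffusion that turns data into noise \citep{sohl,song}. The sampler
makes three errors: it starts from a Gaussian prior, it uses a learned score,
and it takes steps of positive length. \citet[Theorem~1]{debortoli} gave the
first bound accounting for all three. Their proof compares the sampler with the
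reverse-time stochastic differential equation (SDE) by Girsanov's theorem. To
control the resulting drift error, they bound three derivatives of the
log-density uniformly in time, using the Fa\`a di Bruno formula and two
Foster--Lyapunov arguments. This paper gives a proof that needs none of these
tools.

\smallskip\noindent\textbf{Discretization error from a static inequality.}
Consider Brownian noise and a step of length $\gamma$ from $X$, with density
$p$, to $Y=X+\sqrt{2\gamma}Z$. Let $r(x|y)$ be the density of $X$ given $Y=y$.
The sampler replaces it by $q(x|y)=\Nor(x;y+2\gamma s(y),2\gamma\Id)$. The
quadratic terms in $\log(r/q)$ cancel, so
$\nabla_x\log(r/q)=\nabla\log p(x)-s(y)$. Since $q(\cdot|y)$ is Gaussian, the
logarithmic Sobolev inequality of \citet{gross} gives
\begin{equation}\label{eq:idea}
  \E\,\KL{r(\cdot|Y)}{q(\cdot|Y)}\le\gamma\,\E\norm{\nabla\log p(X)-s(Y)}^2 .
\end{equation}
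The true score of $Y$ is $\E[\nabla\log p(X)|Y]$. By Pythagoras' theorem, the
expectation on the right is therefore the mean squared score error plus the loss
of Fisher information during the step. These losses telescope, which finishes
the discretization analysis. An Ornstein--Uhlenbeck drift adds one explicit term
that is linear in $(X,Y)$.

\smallskip\noindent\textbf{Comparison with existing proofs.}
The Girsanov argument was sharpened by \citet{chenchewi}, \citet{chenlee},
\citet{benton} and \citet{conforti}. The last of these is the closest to our
result: it treats an exponential integrator under finite Fisher information, by
studying the SDE solved by the score relative to the Gaussian measure; see also
\citet{koike}. We take from that work both the hypothesis and the use of the
relative score, but we need no time-reversal theorem and no stochastic calculus.

The simplest earlier proofs that we know are in discrete time. \citet{reeves}
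compute the Kullback--Leibler divergence between two chains exactly, express the
mutual information in the result as a time integral by the I-MMSE identity, and
telescope a monotone Riemann sum. \citet{wainwright} gives a short analysis with
sharper local bounds. These results concern a different sampler and a smoothed
version of the data. For Brownian noise and the sampler studied here,
\citet[Appendix~J]{easier} argues similarly with differential entropy, and uses
Gaussian envelopes to integrate down to time zero. We share the chain rule and
the telescoping with these proofs. Inequality \eqref{eq:idea} replaces the exact
entropy computation, the differentiation in time and the limit at time zero. We
have not found this use of Gross's inequality in the literature. The other two
ingredients above are known: the conditional expectation formula for the score
is due to \citet{stam} and \citet{blachman}, and the view of $r$ as a tilted
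Gaussian is standard, see for instance \citet{chenhigh}.

\smallskip\noindent\textbf{The mixing term.}
For a forward drift $-\alpha x$, the theorem of \citet{debortoli} is stated with
the term $\exp[-\alpha^{1/2}T]$, while its proof yields $\exp[-\alpha T]$. The
latter follows from our one-step bound and convexity alone
(Remark~\ref{rem:short}). Since the statement claims more when $\alpha<1$, we
add a Cauchy--Schwarz argument that gives $\exp[-2\alpha T]$. This proves the
printed statement for every $\alpha$ for which it is true, namely $\alpha=0$ and
$\alpha\ge1/4$. A Gaussian example refutes it for the other values.

\smallskip\noindent\textbf{Notation.}
Distributions are identified with their Lebesgue densities, and $\Law(X)$ is the
law of $X$. We write $\KL{\mu}{\nu}$ for the Kullback--Leibler divergence and
$\tv{\mu-\nu}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$. The other usual
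normalization of total variation doubles our constants. Complete proofs are in
the appendix.

\section{Noising, Sampling and Total Variation Bounds}

\subsection{Setting: Forward Process and Euler--Maruyama Sampler}

Fix $\alpha\ge0$ and step sizes $\gamma_1,\dots,\gamma_N>0$. Set $t_0=0$,
$t_k=\gamma_1+\dots+\gamma_k$, $T=t_N$ and $\bar\gamma=\max_k\gamma_k$. The
forward process is $\dd\bX_t=-\alpha\bX_t\,\dd t+\sqrt2\,\dd\mathbf B_t$ with
$\bX_0\sim\pdata$ on $\R^d$, and $p_t$ is the density of $\bX_t$. We use only
that this process is Markov with transitions
\begin{equation}\label{eq:forward}
  \bX_{u+t}=c_t\bX_u+\sigma_tZ,\qquad c_t=e^{-\alpha t},\qquad
  \sigma_t^2=(1-e^{-2\alpha t})/\alpha ,
\end{equation}
where $Z\sim\Nor(0,\Id)$ is independent of $\bX_u$, and $\sigma_t^2=2t$ if
$\alpha=0$. In all cases $c_t^2+\alpha\sigma_t^2=1$ and $\sigma_t^2\le2t$.

The prior is $\pprior=\Nor(0,\tau^2\Id)$, with $\tau^2=1/\alpha$ if $\alpha>0$
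and $\tau^2=2T$ if $\alpha=0$. Let $s(t,x)$ be a measurable approximation of
$\nabla\log p_t(x)$. The sampler of \citet{debortoli} draws $X_N\sim\pprior$
and, for $k=N,\dots,1$, sets
\begin{equation}\label{eq:sampler}
  X_{k-1}=X_k+\gamma_k\{\alpha X_k+2s(t_k,X_k)\}+\sqrt{2\gamma_k}\,Z_k ,
\end{equation}
with independent standard Gaussian vectors $Z_k$. Let $q_k(\cdot|y)$ be the
density of $X_{k-1}$ given $X_k=y$, and let $r_k(\cdot|y)$ be the density of
$\bX_{t_{k-1}}$ given $\bX_{t_k}=y$. Our bounds involve the quantities
\[
  m_2=\E\norm{\bX_0}^2,\qquad K=d+\alpha m_2,\qquad
  J_t=\E\norm{\nabla\log p_t(\bX_t)+\alpha\bX_t}^2 .
\]

\subsection{Convergence: Main Theorem and Optimal Mixing Rate}

\begin{theorem}\label{thm:main}
Let $\pdata$ be a positive $\mathrm C^1$ density with $m_2<\infty$ and
$J_0<\infty$. Suppose that, for some $\M\ge0$ and all $k\in\{1,\dots,N\}$,
\begin{equation}\label{eq:score}
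  \E\norm{s(t_k,\bX_{t_k})-\nabla\log p_{t_k}(\bX_{t_k})}^2\le\M^2 .
\end{equation}
Put $\varepsilon=\{T\M^2+\bar\gamma(J_0+4\alpha^2KT)\}^{1/2}$. Then the output
of \eqref{eq:sampler} satisfies:
\begin{enumerate}[label=(\alph*)]
\item if $\alpha>0$, then
  $\tv{\Law(X_0)-\pdata}\le3\varepsilon+3K\exp[-2\alpha T]$;
\item if $\alpha=0$, then $\tv{\Law(X_0)-\pdata}\le3\varepsilon+m_2/T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline]
The argument behind \eqref{eq:idea} gives, for every $\alpha\ge0$,
\[
  \E\,\KL{r_k(\cdot|\bX_{t_k})}{q_k(\cdot|\bX_{t_k})}
  \le3\gamma_k\bigl(J_{t_{k-1}}-J_{t_k}+\M^2+4\alpha^2K\gamma_k\bigr).
\]
The sum over $k$ is at most $3\varepsilon^2$. The error caused by the prior is a
covariance under $p_T$, between the ratio $\pprior/p_T$ and a conditional
probability for $\bX_0$ given $\bX_T$. For large $T$, each has standard
deviation at most of order $e^{-\alpha T}$, or $T^{-1/2}$ if $\alpha=0$. The
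full proof is in Appendix~\ref{app:main}.
\end{proof}

The theorem of \citet{debortoli} is a special case, which we state with its
original hypotheses. Its constants must be understood as independent of $T$,
since the bounds are vacuous otherwise.

\begin{corollary}\label{cor:original}
Suppose that $s$ is continuous and that $\norm{s(t,x)-\nabla\log p_t(x)}\le\M$
on $[0,T]\times\R^d$. Let $\pdata$ be positive, bounded and $\mathrm C^3$.
Suppose that for all $x\in\R^d$ and $i\in\{1,2,3\}$,
\[
  \norm{\nabla^i\log\pdata(x)}\le A_i(1+\norm{x}^{\beta_i}),\qquad
  \langle\nabla\log\pdata(x),x\rangle\le-\mathtt m_1\norm{x}^2+d_1\norm{x},
\]
where $A_i,d_1\ge0$, $\mathtt m_1>0$, $\beta_i\in\mathbb N$ and $\beta_1=1$.
There are constants $B_\alpha,C_\alpha,D_\alpha$, depending only on $\alpha$ and
$\pdata$, such that for all $N$ and all step sizes:
\begin{enumerate}[label=(\alph*)]
\item if $\alpha>0$ and $\kappa\le2\alpha$, then
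\[
  \tv{\Law(X_0)-\pdata}\le
  C_\alpha(\M+\bar\gamma^{1/2})\exp[D_\alpha T]+B_\alpha\exp[-\kappa T];
\]
\item if $\alpha=0$, then
\[
  \tv{\Law(X_0)-\pdata}\le
  C_0(\M+\bar\gamma^{1/2})\exp[D_0T]+B_0(T^{-1}+T^{-1/2}).
\]
\end{enumerate}
In (a) one may always take $\kappa=\alpha$, and one may take
$\kappa=\alpha^{1/2}$ when $\alpha\ge1/4$.
\end{corollary}

The restriction on $\kappa$ is necessary.

\begin{proposition}\label{prop:sharp}
Let $\alpha>0$ and $\kappa>2\alpha$. Take $\pdata=\Nor(a,\Id/\alpha)$ with
$\norm a=1$, and $s(t,\cdot)=\nabla\log p_t$. The hypotheses of
Corollary~\ref{cor:original} hold with $\M=0$, but no constants
$B_\alpha,C_\alpha,D_\alpha$ make the inequality in (a) valid for all $N$ and
all step sizes. In particular, it fails for $\kappa=\alpha^{1/2}$ when
$0<\alpha<1/4$.
\end{proposition}

The usual treatment of the prior applies the data processing inequality, and so
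ignores that the reverse dynamics also forgets its starting point. This
forgetting accounts for the exponent $2\alpha$. It has been studied in other
settings, for example by \citet{beyler} in Wasserstein distance, by
\citet{hurault} for Gaussian data, and by \citet{strasman}. Here it follows from
a second moment and Jensen's inequality for $\log p_T$, a device that
\citet{nakano} uses to bound the divergence of the prior from $p_T$.

\section{Discussion}

The logarithmic Sobolev inequality is applied to the transition of the sampler,
which is Gaussian by construction. This is why no functional inequality and no
second derivative is required of the data, and why the step sizes need not be
small. Gross's inequality is the only imported result beyond the basic
properties of relative entropy. It concerns a single Gaussian measure and
involves neither time reversal nor discretization. We have not optimized the
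numerical constants, and we do not claim that the order $\bar\gamma^{1/2}$ is
optimal for smooth data.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.27425(2026)]{easier}
arXiv:2612.27425 (2026). Learning a distribution can be exponentially easier
than learning its score. Preprint.

\bibitem[Bakry et~al.(2014)]{bgl}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer.

\bibitem[Benton et~al.(2024)]{benton}
Benton, J., De~Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly
$d$-linear convergence bounds for diffusion models via stochastic localization.
In \emph{ICLR}.

\bibitem[Beyler and Bach(2025)]{beyler}
Beyler, E. and Bach, F. (2025). Convergence of deterministic and stochastic
diffusion-model samplers: a simple analysis in Wasserstein distance.
arXiv:2508.03210.

\bibitem[Blachman(1965)]{blachman}
Blachman, N.~M. (1965). The convolution inequality for entropy powers.
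\emph{IEEE Transactions on Information Theory}, 11:267--271.

\bibitem[F.~Chen et~al.(2026)]{chenhigh}
Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy
sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

\bibitem[H.~Chen et~al.(2023)]{chenlee}
Chen, H., Lee, H., and Lu, J. (2023). Improved analysis of score-based
generative modeling: user-friendly bounds under minimal smoothness assumptions.
In \emph{ICML}.

\bibitem[S.~Chen et~al.(2023)]{chenchewi}
Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A.~R. (2023).
Sampling is as easy as learning the score: theory for diffusion models with
minimal data assumptions. In \emph{ICLR}.

\bibitem[Conforti et~al.(2023)]{conforti}
Conforti, G., Durmus, A., and Gentiloni~Silveri, M. (2023). KL convergence
guarantees for score diffusion models under minimal data assumptions.
arXiv:2308.12240.

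\bibitem[De~Bortoli et~al.(2021)]{debortoli}
De~Bortoli, V., Thornton, J., Heng, J., and Doucet, A. (2021). Diffusion
Schr\"odinger bridge with applications to score-based generative modeling. In
\emph{NeurIPS}. arXiv:2106.01357.

\bibitem[Gross(1975)]{gross}
Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of
Mathematics}, 97:1061--1083.

\bibitem[Hurault et~al.(2026)]{hurault}
Hurault, S., Moreau, T., and Peyr\'e, G. (2026). Geometry-aware discretization
error of diffusion models. arXiv:2605.08392.

\bibitem[Koike(2026)]{koike}
Koike, Y. (2026). Connections between the F\"ollmer process and the denoising
diffusion probabilistic model. arXiv:2605.18040.

\bibitem[Nakano(2024)]{nakano}
Nakano, Y. (2024). Exponential-integrator error bounds for reverse-time
diffusions. arXiv:2406.01320.

\bibitem[Reeves and Pfister(2025)]{reeves}
Reeves, G. and Pfister, H.~D. (2025). Information-theoretic proofs for diffusion
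sampling. arXiv:2502.02305.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl}
Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015). Deep
unsupervised learning using nonequilibrium thermodynamics. In \emph{ICML}.

\bibitem[Song et~al.(2021)]{song}
Song, Y., Sohl-Dickstein, J., Kingma, D.~P., Kumar, A., Ermon, S., and Poole, B.
(2021). Score-based generative modeling through stochastic differential
equations. In \emph{ICLR}.

\bibitem[Stam(1959)]{stam}
Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information
of Fisher and Shannon. \emph{Information and Control}, 2:101--112.

\bibitem[Strasman et~al.(2026)]{strasman}
Strasman, S., Cardoso, G., Le~Corff, S., Lemaire, V., and Ocello, A. (2026). On
forgetting and stability of score-based generative models. arXiv:2601.21868.

\bibitem[Wainwright(2026)]{wainwright}
Wainwright, M.~J. (2026). Denoising growth complexity: data geometry and
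certified schedules for diffusion sampling. arXiv:2607.26285.

\end{thebibliography}

\appendix

\section{Organization of the appendix}

Appendix~\ref{app:tools} lists the classical facts that we use.
Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.
Appendix~\ref{app:original} contains the proofs of Corollary~\ref{cor:original}
and Proposition~\ref{prop:sharp}.

\section{Classical inequalities}\label{app:tools}

We use the Gaussian logarithmic Sobolev inequality of \citet{gross}, see also
\citet[Proposition~5.5.1]{bgl}, in the following form. If $q=\Nor(m,2\gamma\Id)$
and $r$ is a positive $\mathrm C^1$ probability density on $\R^d$, then
\begin{equation}\label{eq:lsi}
  \KL{r}{q}\le\gamma\int_{\R^d}\norm{\nabla\log r(x)-\nabla\log q(x)}^2\,r(x)\,\dd x .
\end{equation}
We also use three basic properties of relative entropy. Pinsker's inequality
states that $\tv{\mu-\nu}^2\le\frac12\KL{\mu}{\nu}$. The chain rule states that
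the divergence between two joint laws is the divergence between their first
marginals plus the mean divergence between the conditional laws, the mean being
taken under the first law. Consequently, passing to a marginal does not increase
the divergence.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.
We prove one lemma on a single step and one on the prior, and then combine them.

\subsection{One-step estimate}

\begin{lemma}\label{lem:step}
For every $k\in\{1,\dots,N\}$ we have $J_{t_k}\le J_{t_{k-1}}<\infty$ and
\[
  \Delta_k:=\E\,\KL{r_k(\cdot|\bX_{t_k})}{q_k(\cdot|\bX_{t_k})}
  \le3\gamma_k\bigl(J_{t_{k-1}}-J_{t_k}+\M^2+4\alpha^2K\gamma_k\bigr).
\]
In particular, $\sum_{k=1}^N\Delta_k\le3\varepsilon^2$.
\end{lemma}

\begin{proof}
By induction we may assume $J_{t_{k-1}}<\infty$. Write $\gamma=\gamma_k$,
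$c=c_\gamma$, $\sigma=\sigma_\gamma$, $X=\bX_{t_{k-1}}$ and
$Y=\bX_{t_k}=cX+\sigma Z$. Let $\xi=s(t_k,Y)-\nabla\log p_{t_k}(Y)$ and
\begin{align*}
  R&=\nabla\log p_{t_{k-1}}(X)+\alpha X, & W&=(X-cY)/\sigma^2,\\
  R'&=\nabla\log p_{t_k}(Y)+\alpha Y, & W'&=(X-(1-\alpha\gamma)Y)/(2\gamma).
\end{align*}
The pair $(X,Y)$ has the positive $\mathrm C^1$ density
$\pi(x,y)=p_{t_{k-1}}(x)\Nor(y;cx,\sigma^2\Id)$. Using $c^2+\alpha\sigma^2=1$,
we find
\begin{equation}\label{eq:grad}
  \nabla_x\log\pi(X,Y)=R-W,\qquad\nabla_y\log\pi(X,Y)=cW-\alpha Y .
\end{equation}
We have $\nabla_x\log r_k(x|y)=\nabla_x\log\pi(x,y)$, and \eqref{eq:sampler}
gives $\nabla_x\log q_k(X|Y)=R'+\xi-W'$. Applying \eqref{eq:lsi} conditionally
on $Y$, and then \eqref{eq:score}, we get
\begin{equation}\label{eq:three}
  \Delta_k\le\gamma\,\E\norm{R-R'-\xi+W'-W}^2
  \le3\gamma\bigl(\E\norm{R-R'}^2+\M^2+\E\norm{W'-W}^2\bigr).
\end{equation}
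It remains to bound the two expectations on the right.

\smallskip\noindent(a) \emph{The score increment.}
Since $J_{t_{k-1}}$ and $\E\norm X^2$ are finite, $\nabla p_{t_{k-1}}$ is
integrable. The Gaussian density and its gradient are bounded, so
$\pi(\cdot,y)$ and its gradient are integrable, and we may differentiate in $y$
under the integral sign. Hence $\int\nabla_x\pi(x,y)\,\dd x=0$ and
$\int\nabla_y\pi(x,y)\,\dd x=\nabla p_{t_k}(y)$. After division by $p_{t_k}(y)$,
and in view of \eqref{eq:grad}, these identities read $\E[R|Y]=\E[W|Y]$ and
$R'=c\,\E[W|Y]$. Thus $R'=c\,\E[R|Y]$. It follows that $J_{t_k}<\infty$ and
$\E\langle R,R'\rangle=J_{t_k}/c\ge J_{t_k}$. Expanding the square,
\begin{equation}\label{eq:increment}
  0\le\E\norm{R-R'}^2\le J_{t_{k-1}}-J_{t_k}.
\end{equation}

\smallskip\noindent(b) \emph{The linear term.}
If $\alpha=0$ then $W'=W$. If $\alpha>0$, put $u=\alpha\gamma$ and write
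\[
  W'-W=\frac{e^{-u}-1+u}{2\gamma}\,Y
  -\Bigl(\frac1{\sigma^2}-\frac1{2\gamma}\Bigr)(X-cY).
\]
The coefficients are controlled by
\[
  0\le e^{-u}-1+u\le\min(u,u^2)\le u^{3/2},\qquad
  \frac1{2\gamma}\le\frac1{\sigma^2}=\alpha+\frac{\alpha}{e^{2u}-1}
  \le\alpha+\frac1{2\gamma}.
\]
By \eqref{eq:forward},
$\alpha\E\norm{\bX_t}^2=c_t^2\alpha m_2+\alpha\sigma_t^2d\le K$ for all $t$.
Since $X-cY=\alpha\sigma^2X-c\sigma Z$, this also gives
$\E\norm{X-cY}^2\le\sigma^2(\alpha\sigma^2K+c^2d)\le2\gamma K$. By Minkowski's
inequality,
\begin{equation}\label{eq:linear}
  \bigl(\E\norm{W'-W}^2\bigr)^{1/2}
  \le\tfrac12\alpha\sqrt{\gamma K}+\alpha\sqrt{2\gamma K}
  \le2\alpha\sqrt{\gamma K}.
\end{equation}

Inserting \eqref{eq:increment} and \eqref{eq:linear} in \eqref{eq:three} proves
the bound on $\Delta_k$. The differences $J_{t_{k-1}}-J_{t_k}$ are nonnegative
with sum at most $J_0$, and $\sum_k\gamma_k^2\le\bar\gamma T$. This gives the
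last assertion.
\end{proof}

\subsection{Estimate for the prior}

Define $\delta=\tau^2/\sigma_T^2-1$, $\lambda=c_T^2/\sigma_T^2$ and
$\eta=2(d\delta+\lambda m_2)$. If $\alpha=0$, then $\delta=0$ and
$\lambda=1/(2T)$. If $\alpha>0$ and $\theta=e^{-2\alpha T}$, then
$\delta=\theta/(1-\theta)$ and $\lambda=\alpha\delta$, so that
$\min(1,\eta)\le\theta+(1-\theta)\eta=(1+2K)\theta$. Therefore
\begin{equation}\label{eq:eta}
  \min(1,\eta)\le3Ke^{-2\alpha T}\quad\text{if }\alpha>0,\qquad
  \eta=m_2/T\quad\text{if }\alpha=0 .
\end{equation}
Let $w=\pprior/p_T$, and let $\Pk_y$ be the law of $\bX_0$ given $\bX_T=y$.

\begin{lemma}\label{lem:prior}
We have $\E\,\KL{\Pk_{\bX_T}}{\pdata}\le\eta/4$. If $\eta\le1$, then also
$\E[w(\bX_T)^2]\le1+2\eta$.
\end{lemma}

\begin{proof}
Consider the divergence of $\Law(\bX_0,\bX_T)$ from
$\pdata\otimes\Nor(0,\sigma_T^2\Id)$. By the chain rule, conditioning on
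$\bX_0$, it equals $\E\norm{c_T\bX_0}^2/(2\sigma_T^2)=\lambda m_2/2\le\eta/4$.
Conditioning on $\bX_T$ instead shows that it is at least
$\E\,\KL{\Pk_{\bX_T}}{\pdata}$. This proves the first claim.

By Jensen's inequality, $\log p_T(y)\ge\E\log\Nor(y;c_T\bX_0,\sigma_T^2\Id)$.
Hence, for $z\in\R^d$,
\[
  w(\tau z)\le(1+\delta)^{-d/2}
  \exp\bigl[\delta\norm z^2/2-\langle v,z\rangle+\lambda m_2/2\bigr],
\]
where $v=c_T\tau\,\E[\bX_0]/\sigma_T^2$ satisfies
$\norm v^2\le(1+\delta)\lambda m_2$. Assume $\eta\le1$, so that $\delta\le1/2$.
For $Z\sim\Nor(0,\Id)$, completing the square gives
\[
  \E\exp\bigl[\delta\norm Z^2/2-\langle v,Z\rangle\bigr]
  =(1-\delta)^{-d/2}\exp\bigl[\norm v^2/(2-2\delta)\bigr].
\]
Consequently,
\[
  \E[w(\bX_T)^2]=\E[w(\tau Z)]
  \le(1-\delta^2)^{-d/2}e^{\lambda m_2/(1-\delta)}
  \le e^{d\delta^2+2\lambda m_2}\le e^\eta\le1+2\eta .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}

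\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:eta}, it is enough to show that
$\tv{\Law(X_0)-\pdata}\le3\varepsilon+\min(1,\eta)$. This is trivial if
$\eta>1$, so assume $\eta\le1$.

Let $\Qk_y$ be the law of $X_0$ given $X_N=y$. Given the value $x_N=y$ at the
last index, the vectors $(\bX_{t_k})_{k<N}$ and $(X_k)_{k<N}$ have densities
$\prod_{k=1}^Nr_k(x_{k-1}|x_k)$ and $\prod_{k=1}^Nq_k(x_{k-1}|x_k)$, the first
by the Markov property and Bayes' rule. Their marginals at index $0$ are $\Pk_y$
and $\Qk_y$. The chain rule and Lemma~\ref{lem:step} therefore give
\begin{equation}\label{eq:chain}
  \E\,\KL{\Pk_{\bX_T}}{\Qk_{\bX_T}}\le\sum_{k=1}^N\Delta_k\le3\varepsilon^2 .
\end{equation}

Fix a Borel set $\mathsf A$, and set $P=\Pk_{\bX_T}(\mathsf A)$,
$Q=\Qk_{\bX_T}(\mathsf A)$ and $L=w(\bX_T)$. Then $\E[L]=1$,
$\E[P]=\pdata(\mathsf A)$ and $\E[LQ]=\mathbb P(X_0\in\mathsf A)$. Hence
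\[
  \mathbb P(X_0\in\mathsf A)-\pdata(\mathsf A)
  =\E[L(Q-P)]+\E\bigl[(L-1)(P-\pdata(\mathsf A))\bigr].
\]
Lemma~\ref{lem:prior} gives $\E[L^2]\le3$ and $\E[(L-1)^2]\le2\eta$. Pinsker's
inequality, together with \eqref{eq:chain} and Lemma~\ref{lem:prior}, gives
$\E[(Q-P)^2]\le3\varepsilon^2/2$ and $\E[(P-\pdata(\mathsf A))^2]\le\eta/8$. By
the Cauchy--Schwarz inequality,
\[
  |\mathbb P(X_0\in\mathsf A)-\pdata(\mathsf A)|\le3\varepsilon/\sqrt2+\eta/2 .
\]
Taking the supremum over $\mathsf A$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:short}
Lemma~\ref{lem:prior} is not needed for the rates $\exp[-\alpha T]$ and
$T^{-1/2}$ that the proof of \citet{debortoli} establishes. By convexity of the
divergence and its formula for two Gaussians,
\[
  \KL{p_T}{\pprior}\le\E\,\KL{\Nor(c_T\bX_0,\sigma_T^2\Id)}{\pprior}
  \le\tfrac d2\log(1+\delta)+\tfrac12\lambda m_2\le\eta/4 .
\]
The chain rule and Lemma~\ref{lem:step} then give
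$\KL{\pdata}{\Law(X_0)}\le3\varepsilon^2+\eta/4$. By Pinsker's inequality,
$\tv{\Law(X_0)-\pdata}\le2\varepsilon+\min(1,\eta)^{1/2}$, and \eqref{eq:eta}
yields both rates.
\end{remark}

\section{Links with the original statement}\label{app:original}

\subsection{Proof of Corollary~\ref{cor:original}}

Integrating the second condition on $\pdata$ along a ray gives
\[
  \log\pdata(x)-\log\pdata(0)
  =\int_0^1\langle\nabla\log\pdata(ux),x\rangle\,\dd u
  \le-\mathtt m_1\norm x^2/2+d_1\norm x .
\]
Thus $m_2<\infty$. Since $\norm{\nabla\log\pdata(x)}\le A_1(1+\norm x)$, we also
have $J_0<\infty$. The uniform bound on the score error implies
\eqref{eq:score}, so Theorem~\ref{thm:main} applies. As $\max(1,\sqrt T)\le e^T$,
\[
  \varepsilon\le\sqrt T\,\M+\bar\gamma^{1/2}\bigl(\sqrt{J_0}+2\alpha\sqrt{KT}\bigr)
  \le\bigl(1+\sqrt{J_0}+2\alpha\sqrt K\bigr)(\M+\bar\gamma^{1/2})\,e^T .
\]
The corollary follows with $C_\alpha=3(1+\sqrt{J_0}+2\alpha\sqrt K)$,
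$D_\alpha=1$, $B_0=m_2$, and $B_\alpha=3K$ for $\alpha>0$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The hypotheses hold because $\nabla\log\pdata(x)=-\alpha(x-a)$. Here
$p_t=\Nor(e^{-\alpha t}a,\Id/\alpha)$. Fix $T$, take equal steps $\gamma=T/N$
and put $\rho=1-\alpha\gamma$. The sampler \eqref{eq:sampler} becomes
\[
  X_{k-1}=\rho X_k+2\alpha\gamma e^{-\alpha k\gamma}a+\sqrt{2\gamma}\,Z_k .
\]
Hence $X_0\sim\Nor(b_Na,v_N\Id)$ where, as $N\to\infty$,
\[
  b_N=2\alpha\gamma\sum_{k=1}^N\rho^{k-1}e^{-\alpha k\gamma}\to1-e^{-2\alpha T},
  \qquad
  v_N=\frac{\rho^{2N}}{\alpha}+2\gamma\sum_{k=1}^N\rho^{2(k-1)}\to\frac1\alpha .
\]
The half-space $\{x:\langle x,a\rangle\le1\}$ has mass $1/2$ under $\pdata$. Its
mass under $\Law(X_0)$ tends to $\Phi(\alpha^{1/2}e^{-2\alpha T})$, where $\Phi$
is the standard normal distribution function. Suppose that the inequality in
Corollary~\ref{cor:original}(a) held. Since $\M=0$ and $\bar\gamma\to0$, we
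would obtain
\[
  \Phi(\alpha^{1/2}e^{-2\alpha T})-\tfrac12\le B_\alpha e^{-\kappa T}
  \qquad\text{for all }T>0 .
\]
As $T\to\infty$, the left side is equivalent to
$(\alpha/(2\pi))^{1/2}e^{-2\alpha T}$. This contradicts $\kappa>2\alpha$. \qed

\end{document}
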